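\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\cp}{cap}

\title{Resistance and the Minimax Time for Homological Recovery from Reflected Brownian Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
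For every compact $C^{1,1}$ domain $M\subset\R^d$, we determine the local minimax time needed to recover its homology from one reflected Brownian path, up to a factor depending only on $d$. At error probability $\delta$ this time is $|M|(g^2+R\log(1/\delta))$. Here $g$ is the expected maximum of the Neumann Gaussian free field over a family of balls adapted to the local feature size, and $R$ is the resistance diameter of that family. One estimator, with no tuning parameter, attains this time on all domains and returns the homotopy type. On dumbbells with at most $m$ obstacles of scale $\eps$, we deduce that full reconstruction has minimax time $\lambda_1^{-1}\log(1/\delta)+\kappa_d(\eps)^{-1}\log(m/\delta)$, uniformly in the neck width. Guillaume obtained the factor $\log m$ only for one-sided detection. We also find the minimax time under constraints on reach, volume and spectral gap alone, which can be polynomially larger, and the exact leading constant for hidden spherical obstacles. The main tool is an exact embedding of a finite electrical network in the reflected path.
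\end{abstract}

\section{Introduction}

\subsection{The observation time of an unknown domain}

A Brownian particle is reflected at the boundary of an unknown compact domain $M\subset\R^d$, $d\ge2$, and its path on $[0,T]$ is recorded. Let $\mathcal M$ be a class of domains and $0<\delta\le1/4$. The \emph{minimax time} $T^*_\delta(\mathcal M)$ is the infimum of those $T$ for which some measurable function of the path returns all homology groups of $M$ with probability at least $1-\delta$, for every $M\in\mathcal M$ and every starting point.

Guillaume \cite{G} posed this problem and arrived at the rate
\begin{equation}\label{old}
s_0+\kappa_d(\eps)^{-1}\log m,\qquad
\kappa_d(\eps)=\begin{cases}1/\log(1/\eps),&d=2,\\ \eps^{d-2},&d\ge3.\end{cases}
\end{equation}
Here $\eps$ is the scale of the features, and $s_0$ is a burn-in time, identified conditionally with the inverse spectral gap $\lambda_1(M)^{-1}$.

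That result leaves three questions. First, its reconstruction theorem \cite[Theorem~6.3]{G} takes $m$ to be the covering number $N_\eps(M)\asymp\eps^{-d}$, however few features there are. With a smaller $m$ only a surjection onto the homology is obtained. Second, the constants in the upper bound depend on $M$, whereas the domains in the lower bounds degenerate. The bounds are therefore compared domain by domain, and not over a common class \cite[Section~7.1]{G}. Third, the leading constant is not identified. We address all three.

\subsection{Why resistance, not covering, controls recovery}

The estimator of \cite{G} thickens the trace. An unexplored part of the interior looks to it like a hole, so the whole domain must be explored at the finest scale. The path carries more information than its thickening, because it shows where reflection occurred. It is enough to touch $\partial M$ on a set which is dense relative to the \emph{local} feature size, and a small obstacle then contributes only boundedly many targets.

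The time to hit a target depends on the whole route to it. A ball of radius $\eps$ in open space has resistance of order $\kappa_d(\eps)^{-1}$. At the end of a tube of width $\eps$ and length $l$, it has resistance of order $l\eps^{1-d}$. Targets which share a route also tend to be hit together. The Gaussian free field records both effects.

\subsection{Main results}

\textbf{1. The minimax time at every domain.} To each $C^{1,1}$ domain $M$ we attach a finite family $\cD$ of balls along its boundary (Definition~\ref{def:system}), and set
\[
\Theta_\delta(M,\cD)=|M|\Bigl(g_M(\cD)^2+R_M(\cD)\log\frac1\delta\Bigr).
\]
Here $g_M(\cD)$ is the expected maximum of the spherical averages of the Neumann free field, and $R_M(\cD)$ is the largest resistance between two of the balls. A single estimator, knowing nothing about $M$, recovers its homotopy type by time $C_d\Theta_\delta$. On an explicit family of perturbations of $M$ with comparable local feature size, it still succeeds in that time, and no estimator succeeds by time $c_d\Theta_\delta$ (Theorems~\ref{upper} and~\ref{main}).

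\textbf{2. Full reconstruction at the feature-adaptive rate.} Consider a dumbbell containing at most $m\le\eps^{-d}$ obstacles of scale $\eps$, whose number, positions and shapes are unknown. Then
\[
T^*_\delta\asymp\lambda_1^{-1}\log\frac1\delta+\kappa_d(\eps)^{-1}\log\frac m\delta ,
\]
uniformly in $m$, $\eps$, $\delta$ and the neck width (Theorem~\ref{features}). Thus \eqref{old} holds for full reconstruction with $m$ the number of features. For a fixed neck and bounded $m$, this improves \cite[Theorem~6.3]{G} by a factor $\log(1/\eps)$.

\textbf{3. The rate under reach, volume and spectral gap.} Over all domains with boundary reach at least $\eps$, volume at most $V$ and $\lambda_1^{-1}\le s$,
\[
T^*_\delta\asymp\Lambda\,l\,\log\frac{\Lambda}{l\delta},\qquad \Lambda=V\eps^{1-d},\quad l=\min\{\sqrt s,\Lambda\},
\]
with constants depending only on $d$, provided $\eps\le cV^{1/d}$ and $s\ge V^{2/d}$ (Theorem~\ref{uniform}). For $V=s=1$ and fixed $\delta$ this is $\eps^{1-d}\log(1/\eps)$. Hence \eqref{old} with $s_0\asymp\lambda_1^{-1}$ cannot hold uniformly on this class.

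\textbf{4. The exact constant for hidden obstacles.} Suppose each of $m$ prescribed, separated sites may carry a spherical obstacle, as in \cite[Section~7.4]{G}. The leading term of the minimax time is then $\frac12|M|g^2$, with the field averaged over the obstacles (Theorem~\ref{sharp}). In a fixed domain with $d\ge3$ and obstacles of radius $\eps$, this gives
\[
T^*_\delta\sim\frac{2|M|}{(d-2)|\mathbb S^{d-1}|}\,\eps^{2-d}\log m\qquad(m\to\infty).
\]

We assume a $C^{1,1}$ boundary, as do the lower bounds of \cite{G}; the upper bound there also allows corners. Our estimator uses the continuous noiseless path, and we make no claim about its computational cost. We reach the feature-adaptive rate by changing the estimator, so the question in \cite{G} about small certificates for the thickened trace itself is not treated.

\subsection{Related work}

Minimax homology inference from independent points is studied in \cite{B1,B2}, and set estimation from a reflected path in \cite{CFLP}. Van Werde and Sanders \cite{VS} recover the boundary contacts of a planar reflected path from high-frequency data. Our Proposition~\ref{contacts} is a continuous-observation version in all dimensions. It uses the fact that contact times have dimension $1/2$ (see \cite{BCR}), together with a cone-time count in the style of Evans \cite{Ev}. Sampling relative to local feature size, and the thin Voronoi cells it produces, are due to Amenta and Bern \cite{AB}; see also \cite{ACDL}. Section~3.1 is a variant of their argument, included for completeness.

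For finite networks, Ding, Lee and Peres \cite{DLP} related cover times to the free field, and Ding \cite{Di} and Zhai \cite{Z} made the relation sharp. The Gaussian part of Theorem~\ref{cover} follows their arguments. Our marking of visits is the regeneration method of Athreya--Ney \cite{AN} and Nummelin \cite{Nu}, applied to the excursions between concentric spheres familiar from \cite{DPRZ}. What we add is that the resulting chain is exactly reversible, has explicit resistances, and can be made to record every contact with an obstacle. Much finer results exist for covering a fixed closed surface, including a limit law on the torus \cite{DRZ}, but we need estimates uniform over all domains. Finally, the factor $\sqrt s$ in result~3 is the continuum counterpart of the hitting-time bound of Oliveira and Peres \cite{OP}.

\subsection{Organization}

Section~2 introduces the notation and the classes of domains. Section~3 constructs the estimator. Section~4 embeds the network and proves the hitting estimates, and Section~5 bounds resistances. Section~6 contains the upper bounds. Section~7 proves the lower bounds and the four minimax theorems. Appendix~A shows that boundary contacts can be read from the path.

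\section{Setting and notation}

Throughout, $d\ge2$ and $0<\delta\le1/4$. Constants $c,C$, including those in $\asymp$, depend only on $d$ unless stated otherwise. Balls are open. For a ball $D$, we write $tD$ for its concentric dilate and $\nu_D$ for the uniform probability measure on $\partial D$.

A \emph{domain} $M$ is the closure of a bounded connected open set with $C^{1,1}$ boundary. Its inward unit normal is $n$. Reflected Brownian motion solves
\begin{equation}\label{sk}
X_t=X_0+W_t+\int_0^tn(X_s)\,dL_s ,
\end{equation}
where $W$ is Brownian motion and $L$ is continuous, nondecreasing, starts at $0$, and grows only when $X\in\partial M$ \cite{Sa}. Its Dirichlet form is $\cE_M(f,\varphi)=\frac12\int_M\nabla f\cdot\nabla\varphi\,dx$, and $\cE_M(f)=\cE_M(f,f)$. The Neumann spectral gap of $-\frac12\Delta$ is $\lambda_1(M)$.

\textbf{Geometry.} We use the following form of local feature size.

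\begin{definition}[Gauge]
A \emph{gauge} of $M$ is a $1$-Lipschitz function $h:\R^d\to(0,\infty)$ such that, for every $p\in\partial M$, the two tangent balls $B(p\pm h(p)n(p),h(p))$ miss $\partial M$.
\end{definition}

A constant $\eps$ is a gauge exactly when $\partial M$ has reach at least $\eps$, so gauges exist. For $p,q\in\partial M$,
\begin{equation}\label{roll}
|\langle q-p,n(p)\rangle|\le\frac{|q-p|^2}{2h(p)},\qquad
|n(p)-n(q)|\le\frac{|p-q|}{\min\{h(p),h(q)\}} .
\end{equation}
The first inequality restates the definition. For the second (cf.\ \cite{W}), let $r$ be the minimum. Inner and outer tangent balls are disjoint, so $|p-q\pm r(n(p)+n(q))|\ge2r$; now square and add.

\begin{definition}[Systems of balls]\label{def:system}
A \emph{system} in $M$ is a family $\cD=\{D_i=B(x_i,r_i)\}_{i\le m}$, $m\ge2$, of balls with disjoint closures contained in the interior of $M$. Given a gauge $h$, put $a(p)=h(p)/200$. Choose a maximal set of points $p_i\in\partial M$ such that the balls $B(p_i,a_i)$, $a_i=a(p_i)$, are disjoint. The balls
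\[
D_i=B\bigl(p_i+\tfrac12a_in(p_i),\tfrac14a_i\bigr)
\]
form a \emph{feature system}, with base points $p_i$.
\end{definition}

By maximality, every $p\in\partial M$ has an index $i$ with
\begin{equation}\label{net}
|p-p_i|\le3\min\{a(p),a_i\}.
\end{equation}
Our results hold for every choice of gauge and base points.

The next lemma is pathwise, so it also applies after any contact time.

\begin{lemma}[Size of the reflection term]\label{push}
Let $X_0=p\in\partial M$ and $W^*=\sup_{s\le t}|W_s|\le h(p)/20$. Then
\[
L_t\le2W^*,\qquad \sup_{s\le t}|X_s-p|\le3W^*,\qquad
L_t\le2\sup_{s\le t}\langle-W_s,n(p)\rangle+\frac{9(W^*)^2}{h(p)} .
\]
\end{lemma}

\begin{proof}
Until $X$ leaves $B(p,h(p)/5)$, the normals in \eqref{sk} have inner product at least $31/32$ with $n(p)$. At a contact time $s\le t$ before that exit, \eqref{roll} gives
\[
\tfrac{31}{32}L_s\le\frac{|X_s-p|^2}{2h(p)}-\langle W_s,n(p)\rangle\le\tfrac1{10}(W^*+L_s)+W^* .
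\]
So $L_s\le2W^*$, and this persists between contact times. Hence $|X_s-p|\le3W^*<h(p)/5$, and the exit does not occur. The first inequality in the display now gives the last claim.
\end{proof}

\textbf{Resistance and the free field.} For balls whose boundary spheres lie in $M$, let
\[
R_M(D,D')=\sup\{(\nu_Df-\nu_{D'}f)^2:\ f\in H^1(M),\ \cE_M(f)\le1\}.
\]
Then $\sqrt{R_M}$ is a Hilbert distance. The spherical averages of the Neumann free field form a centred Gaussian process $G$ with $\EE(G(D)-G(D'))^2=R_M(D,D')$. For a finite family $\cD$ put
\[
g_M(\cD)=\EE\max_{D\in\cD}G(D),\qquad R_M(\cD)=\max_{D,D'\in\cD}R_M(D,D').
\]
This defines $\Theta_\delta(M,\cD)$ as in Section~1.3.

For a system write $\nu_i=\nu_{D_i}$. For $0<t<1$, let $e_i^t$ be the continuous function equal to $1$ on $tD_i$, equal to $0$ outside $D_i$, and harmonic in between. Put $\cp_i(t)=\cE_M(e_i^t)$. Green's formula gives
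\begin{equation}\label{green}
\cE_M(e_i^t,\varphi)=\cp_i(t)\,(\nu_{tD_i}\varphi-\nu_i\varphi).
\end{equation}

\textbf{Gaussian inequalities.} Consider a finite centred Gaussian process with expected maximum $g$ and largest increment variance $R$. Diameters of index sets refer to the $L^2$ distance. We use the following standard facts \cite{AT,LT}.
\begin{itemize}
\item[(G1)] (Sudakov--Fernique) If the increment variances of a second process are at most $A$ times those of the first, its expected maximum is at most $\sqrt A\,g$.
\item[(G2)] (Sudakov) If $k$ indices have pairwise increment variances at least $A$, then $g^2\ge cA\log k$. In particular $R\le Cg^2$.
\item[(G3)] (Borell--TIS) If one variable vanishes, then $\PP(|\max-g|\ge t)\le2e^{-t^2/2R}$.
\item[(G4)] (Dudley) If $R\le A$, $k\ge1$, and for every $t>0$ the index set is covered by at most $k(1+A/t^2)$ sets of diameter at most $t$, then $g^2\le CA\log2k$.
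\item[(G5)] If the index set is a union of $k$ sets with expected maxima $g_j$, then $g\le\sum_jg_j+k\sqrt R$.
\end{itemize}

\textbf{Three classes of domains.} Given a system $\cD$ in $M$ and $0<\theta\le1/4$, call $\theta\overline{D_i}$ the \emph{core} of $D_i$. The hidden-obstacle class is
\[
\cP_\theta(M,\cD)=\{M_\xi:\xi\subset\{1,\dots,m\}\},\qquad M_\xi=M\setminus\bigcup_{i\in\xi}\theta D_i .
\]
The $(d-1)$st Betti number of $M_\xi$ exceeds that of $M$ by $|\xi|$.

For the second class, fix disjoint domains $Q_1,Q_2$, called chambers. Fix a segment $\Sigma$ which meets them only at its two ends, orthogonally, at points near which their boundaries are flat. For small $\eta$, the dumbbell $M^\eta$ is obtained by adding the cylinder of radius $\eta$ about $\Sigma$ and rounding the junctions with circular arcs of radius $\eta$. It is classical that $\lambda_1(M^\eta)\asymp\eta^{d-1}$, with constants depending on these data (see \cite[Section~7.2]{G}). Fix also $K\ge2$ and a small $\rho>0$. The class $\mathcal F(\eta,\eps,m)$ consists of the domains $M^\eta\setminus(O_1\cup\dots\cup O_k)$, $0\le k\le m$, such that:
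\begin{itemize}
\item $O_j$ is an open subset of a ball $B(y_j,K\eps)$, and $\partial O_j$ has reach at least $\eps$;
\item the balls $B(y_j,2K\eps)$ are disjoint, lie in $Q_1\cup Q_2$, and are at distance at least $\rho$ from $\Sigma$.
\end{itemize}

Finally, $\mathcal U(\eps,V,s)$ is the class of all domains with gauge $\eps$, $|M|\le V$ and $\lambda_1(M)\ge1/s$.

\section{Deterministic reconstruction from boundary contacts}

\subsection{Oriented samples determine the homotopy type}

A \emph{sample} of $M$ is a compact set $Z$ of pairs $(z,n(z))$, $z\in\partial M$, such that for some gauge $h$,
\[
\dist(p,Z)\le h(p)/40\qquad\text{for all }p\in\partial M .
\]
Distances to $Z$ refer to the points $z$. Let $f_M$ be the signed distance to $\partial M$, positive inside. If $p$ is a nearest boundary point to $x$ and $|x-p|<h(p)$, then $f_M$ is $C^1$ near $x$ and $\nabla f_M(x)=n(p)$.

\begin{lemma}\label{flow}
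Suppose $f_M$ and $f_{M'}$ are $C^1$ near the compact set $A=\{f_Mf_{M'}\le0\}$, and $|\nabla f_M-\nabla f_{M'}|\le1/2$ on $A$. Then $M$ and $M'$ are homotopy equivalent.
\end{lemma}

\begin{proof}
Take a smooth compactly supported vector field within $1/4$ of $\nabla f_M$ on $A$. On $A$, both functions increase along its flow at rate at least $1/4$. A point of $M\setminus M'$ therefore stays in $M\cap A$ until it reaches $\partial M'$, which it does transversally and in bounded time. The arrival time, extended by $0$ on $M\cap M'$, is continuous. So $M$ deformation retracts onto $M\cap M'$. By symmetry, so does $M'$.
\end{proof}

\begin{proposition}\label{unique}
Two domains with a common sample are homotopy equivalent. Their gauges need not be related.
\end{proposition}

\begin{proof}
Let $Z$ be a sample of $M$ with gauge $h$. Let $x\in\R^d$, let $z\ne x$ be a nearest point of $Z$, and put $u=(x-z)/|x-z|$. Every point $z+tu$ of the segment $[z,x]$ is at distance exactly $t$ from $Z$.

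(a) \emph{If $|\langle u,n(z)\rangle|\ge1/2$, then $f_M(x)$ is nonzero and has the sign of $\langle u,n(z)\rangle$.} For $0<t<h(z)$, the point $z+tu$ lies in the tangent ball on that side. If a point $z+tu$ of the segment lay on $\partial M$, then $t\le(h(z)+t)/40$, so $t<h(z)$. Hence $(z,x]$ misses $\partial M$.

(b) \emph{If $|\langle u,n(z)\rangle|<1/2$, then $|x-z|\le h(z)/10$.} Suppose not, and take $t=h(z)/10$. Write $tu=v+sn(z)$ with $v\perp n(z)$, so that $|v|\le t$ and $|s|<t/2$. The points $z+v\pm\frac t{10}n(z)$ lie in the two tangent balls, so some $p\in\partial M$ lies between them. We have $|z+tu-p|\le0.6t$ and $h(p)\le12t$. Thus $\dist(z+tu,Z)\le0.9t$, a contradiction.

Now let $Z$ also be a sample of $M'$, with gauge $h'$, and let $f_M(x)f_{M'}(x)\le0$. By (a) and (b) for both domains, $|x-z|\le\min\{h(z),h'(z)\}/10$; this is trivial if $x=z$. A nearest point $p\in\partial M$ to $x$ then satisfies $|p-z|\le h(z)/5$ and $|x-p|<h(p)$. By \eqref{roll}, $|\nabla f_M(x)-n(z)|\le1/4$. The same holds for $M'$, and Lemma~\ref{flow} applies.
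\end{proof}

\subsection{The estimator}

Let $Z_T$ be the closure of $\{(X_t,n(X_t)):0<t<T,\ X_t\in\partial M\}$.

\begin{proposition}[Contacts are observable]\label{contacts}
There is a Borel function of the path on $[0,T]$ which equals $Z_T$ almost surely, for every domain and every starting point.
\end{proposition}

The proof is in Appendix~A. Define $\widehat H_T$ to be the homotopy type of any domain of which $Z_T$ is a sample, and a point if there is none. By Proposition~\ref{unique} this is well defined, and it is correct whenever $Z_T$ is a sample of $M$.

To see that $\widehat H_T$ is measurable, consider triples $(M,h,Z)$ with $M\subset\overline B(0,k)$ and $1/k\le h\le k$. After truncating $h$, every sample occurs for some integer $k$. By \eqref{roll} and Arzel\`a--Ascoli, every sequence of such triples has a subsequence converging to another one, with $C^1$ convergence of signed distances near the limiting boundary. By Lemma~\ref{flow}, the homotopy type is eventually constant along it. So there are countably many types, and the samples of each type form a $\sigma$-compact set for the Hausdorff metric.

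\section{Hitting estimates through an embedded network}

Fix a system $\cD$ in $M$ and a domain $\Omega=M_\xi\in\cP_\theta(M,\cD)$, possibly $M$ itself. In this section $X$ is reflected in $\Omega$. Let
\[
b=b(M,\cD)=\sup_x\EE_x\bigl[\text{hitting time of }\textstyle\bigcup_i\frac12\overline{D_i}\bigr].
\]
This number is finite and does not depend on $\xi$ or $\theta$.

\subsection{Marked visits}

A \emph{visit} to $D_i$ begins when $X$ hits $\partial(\frac12D_i)$ and ends when $X$ next hits $\partial D_i$. A new visit can begin only after the previous one has ended. A visit touches the core with probability $\pi_\theta=\cp_i(\theta)/\cp_i(\frac12)$. This depends only on $d$ and $\theta$, and tends to $0$ with $\theta$.

A \emph{marking of rate $\alpha>0$} decides whether each visit is marked, using the path of that visit and an independent uniform variable, in such a way that
\begin{equation}\label{mark}
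\PP_z(\text{the visit is marked and ends in }dy)=\alpha\,\nu_i(dy),\qquad z\in\partial(\tfrac12D_i).
\end{equation}

\begin{lemma}[Three markings]\label{markings}
There are $\alpha_0,C_0>0$, $\theta_0\in(0,1/4]$ and a function $\chi(\theta)\to0$ as $\theta\to0$, all depending only on $d$, with the following properties.
\begin{enumerate}
\item[(i)] The law of the endpoint of a visit lies between $\alpha_0\nu_i$ and $C_0\nu_i$, and there is a marking of rate $\alpha_0$.
\item[(ii)] For $\theta\le\theta_0$, there is a marking of rate $(1-\chi(\theta))\pi_\theta$ under which only visits touching the core are marked.
\item[(iii)] For $\theta\le\theta_0$, there is a marking of rate $(1+\chi(\theta))\pi_\theta$ under which all visits touching the core are marked.
\end{enumerate}
\end{lemma}

\begin{proof}
On the event that the visit avoids $\frac14\overline{D_i}$, its endpoint has a density with respect to $\nu_i$ given by the Poisson kernel of an annulus. This density lies between two positive constants. Otherwise the path returns to $\partial(\frac12D_i)$ and tries again. Summing the geometric series gives the bounds in (i). To obtain \eqref{mark}, mark with probability $\alpha_0$ divided by the density at the observed endpoint.

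The same bounds hold for $2^{-j}D_i$ whenever $2^{-j}\ge4\theta$. Start on the boundary of the core and follow the hitting laws of these spheres outwards. By rotational symmetry, a uniform component stays uniform. At each step, a fraction $\alpha_0$ of the remainder becomes uniform. At the last step, what is left has density at most $C_0$ times its mass. So the final density is within some $\chi(\theta)\to0$ of $1$.

By the strong Markov property, the endpoint density on the event of touching the core therefore lies between $(1-\chi)\pi_\theta$ and $(1+\chi)\pi_\theta$. Thinning these visits gives (ii). Choose $\theta_0$ so that $\chi\le1/2$ and $(1+\chi)\pi_\theta\le\alpha_0$ for $\theta\le\theta_0$. For (iii), mark all visits touching the core, and mark the others with the probability that raises the marked density to $(1+\chi)\pi_\theta$. This is possible because the total density is at least $\alpha_0$.
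\end{proof}

\subsection{The network}

Fix a marking of rate $\alpha$, and put $w_i=\alpha\cp_i(\frac12)$. By \eqref{mark}, the endpoint of a marked visit to $D_i$ has law $\nu_i$, independently of everything before that visit. The labels of successive marked visits therefore form a Markov chain; let $P$ be its transition matrix. Let $t_i$ be the mean time, starting from $\nu_i$, until the next marked visit ends. When $X$ starts from $\nu_i$, we count time $0$ as the end of a marked visit to $D_i$.

\begin{proposition}[Exact embedding]\label{network}
The chain is the random walk on a connected network, with loops, whose conductances are $w_iP_{ij}=w_jP_{ji}$. Its effective resistances and mean step durations satisfy
\begin{equation}\label{exact}
\overline R_{ij}=R_\Omega(D_i,D_j)+\frac1{w_i}+\frac1{w_j}\quad(i\ne j),\qquad \sum_iw_it_i=|\Omega| .
\end{equation}
\end{proposition}

\begin{proof}
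For $v\in\R^m$ and $s\in\R$, the Lax--Milgram theorem gives $f\in H^1(\Omega)$ such that
\begin{equation}\label{LM}
\cE_\Omega(f,\varphi)=\sum_iw_i(v_i-\nu_if)\,\nu_i\varphi+s\int_\Omega\varphi\qquad(\varphi\in H^1(\Omega)).
\end{equation}
Put $\tilde f=f+\alpha\sum_i(v_i-\nu_if)e_i^{1/2}$. By \eqref{green}, $\cE_\Omega(\tilde f,\varphi)$ is the right side of \eqref{LM} with $\nu_i\varphi$ replaced by $\nu_{\frac12D_i}\varphi$. Thus $-\frac12\Delta f=s$ off the spheres $\partial D_i$, and $-\frac12\Delta\tilde f=s$ off the spheres $\partial(\frac12D_i)$, with Neumann conditions on $\partial\Omega$. By elliptic regularity both functions are continuous on $\Omega$.

Start at $y\in\bigcup_i\partial D_i$, where $f=\tilde f$. Let the first visit have label $J$, begin at time $\sigma$ and end at time $\zeta$. Apply Dynkin's formula to $\tilde f$ on $[0,\sigma]$ and to $f$ on $[\sigma,\zeta]$, and then use \eqref{mark}:
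\begin{align*}
f(y)&=\EE_y[s\sigma+f(X_\sigma)+\alpha(v_J-\nu_Jf)]\\
&=\EE_y[s\zeta+f(X_\zeta)+\alpha(v_J-\nu_Jf)]\\
&=\EE_y[s\zeta+v_J\mathbf 1_{\rm marked}+f(X_\zeta)\mathbf 1_{\rm unmarked}].
\end{align*}
Iterate until the first mark, and average over $y$. This gives
\begin{equation}\label{rep}
\nu_if=(Pv)_i+st_i .
\end{equation}
With $v=0$, $s=1$ and $\varphi=1$ in \eqref{LM}, we obtain $\sum_iw_it_i=|\Omega|$.

Now take $s=0$, and let $f,f'$ correspond to $v,v'$. By \eqref{rep}, and \eqref{LM} with $\varphi=f'$,
\[
\sum_iw_iv_i'(v-Pv)_i=\cE_\Omega(f,f')+\sum_iw_i(v_i-\nu_if)(v_i'-\nu_if').
\]
The right side is symmetric, which proves reversibility. Since \eqref{LM} is an Euler--Lagrange equation, the energy of $v$ in the network equals
\[
\min_{f\in H^1(\Omega)}\Bigl\{\cE_\Omega(f)+\sum_iw_i(v_i-\nu_if)^2\Bigr\}.
\]
It vanishes only for constant $v$, so the network is connected. Writing $v_k=\nu_kf+y_k$ with $y\in\R^m$, we get
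\[
\overline R_{ij}=\sup_{f,y}\frac{(\nu_if-\nu_jf+y_i-y_j)^2}{\cE_\Omega(f)+\sum_kw_ky_k^2}.
\]
This is the squared norm of a linear functional on an orthogonal sum, and it equals the sum in \eqref{exact}.
\end{proof}

Let $\overline G$ be the free field of the network: $\overline G_1=0$ and $\EE(\overline G_i-\overline G_j)^2=\overline R_{ij}$. Put
\[
\bar g=\EE\max_i\overline G_i,\qquad \overline R=\max_{i,j}\overline R_{ij},\qquad H=b+|\Omega|\overline R .
\]
Run the chain from its first arrival at $1$, with unit exponential holding times independent of the path and the marks. Its local time at $i$ is its total holding time there divided by $w_i$. Stop it when the local time at $1$ reaches $u$. Let $\ell_i(u)$ be the local times at that moment, and let $S(u)$ be the time, for $X$, at which the last marked visit used has ended.

\begin{lemma}[The clock]\label{clock}
For every starting point, $u>0$ and $z\ge1$, with probability at least $1-e^{-z}$,
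\[
\bigl|S(u)-|\Omega|u\bigr|\le C\bigl(\sqrt{|\Omega|uHz}+Hz\bigr).
\]
\end{lemma}

\begin{proof}
Call the end of a marked visit to $D_1$ a \emph{return}. Before its next arrival at $1$, the chain started at $i$ visits $j$ at most $w_j\overline R$ times on average, and exactly $w_j/w_1$ times on average if $i=1$. By \eqref{exact}, the mean time to the next return is at most $|\Omega|\overline R$ from $\nu_i$. From $\nu_1$ it equals $\mu=|\Omega|/w_1\le H$.

The mean exit time from $D_i$ is at most $r_i^2/d$, since reflection at the core can only increase $|X-x_i|$. Moreover $r_i^2\le C|\Omega|/w_i\le CH$. Given any past, finishing the current visit and making one more therefore takes mean time at most $CH$. Given the label $i$ of that further visit, its endpoint has law at most $C_0\nu_i$. So, given any past, the mean time to the next return is at most $CH$.

Let $Y$ be the time to the first return, or the time between consecutive returns. We have shown that $\EE(Y-t)^+\le CH\,\PP(Y>t)$. Integrating against $k(k-1)t^{k-2}$ gives $\EE Y^k\le kCH\,\EE Y^{k-1}$, hence
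\[
\EE Y^k\le k!\,(CH)^{k-1}\EE Y .
\]
In particular the first return occurs by time $CHz$, except with probability $e^{-z}/3$.

The times between returns are identically distributed with mean $\mu$. They are $1$-dependent, because the position at a return is independent of everything before the visit just ended. Apply Bernstein's inequality to the odd and even terms separately. Except with probability $e^{-z}/3$, the sum of $q$ terms is within $C(\sqrt{q\mu Hz}+Hz)$ of $q\mu$. The number $q$ of terms in $S(u)$ is Poisson with mean $w_1u$, independent of the path. Except with probability $e^{-z}/3$, it is within $C(\sqrt{w_1uz}+z)$ of its mean. Since $w_1\mu=|\Omega|$ and $\mu\le H$, the three bounds give the claim.
\end{proof}

\subsection{Hitting all targets}

We use two results valid on every finite connected network. The second Ray--Knight theorem (\cite{EK}; \cite[Theorem~2.1]{Z}) states that, with $\overline G$ independent of the chain,
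\begin{equation}\label{RK}
\bigl(\ell_i(u)+\tfrac12\overline G_i^{\,2}\bigr)_i\ \overset{\rm law}=\ \bigl(\tfrac12(\overline G_i+\sqrt{2u})^2\bigr)_i .
\end{equation}
The domination theorem of Lupu and Zhai (\cite{Lu}; \cite[Theorem~3.1]{Z}) states that $(\sqrt{2\ell_i(u)})_i$ is stochastically dominated by $((\overline G_i+\sqrt{2u})^+)_i$. By the symmetry of $\overline G$, it implies
\begin{equation}\label{LZ}
\PP\bigl(\min_i\ell_i(u)>0\bigr)\le\PP\bigl(\max_i\overline G_i<\sqrt{2u}\bigr).
\end{equation}

\begin{theorem}[Finite-target estimate]\label{cover}
Let $z\ge1$ and $\Delta_z=\bar g\sqrt{|\Omega|Hz}+Hz$. Each of the following holds with probability at least $1-e^{-z}$.
\begin{enumerate}
\item[(i)] From any starting point, a marked visit to every ball has been completed by time $\frac12|\Omega|\bar g^2+C\Delta_z$.
\item[(ii)] From $\nu_1$, there is a ball to which no marked visit has begun by time $\frac12|\Omega|\bar g^2-C\Delta_z$, provided this time is positive.
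\item[(iii)] Suppose that from every point of $\partial D_i$ the path hits a set $F_i$, before the next visit begins, with probability at least $\beta>0$. Then, from any starting point, every $F_i$ is hit at a positive time smaller than $C_\beta(|\Omega|\bar g^2+Hz)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $u'\ge0$, and let $i^*$ be the first index minimizing $\ell_i(u)$. It is independent of $\overline G$, so $\frac12\overline G_{i^*}^{\,2}\le\overline R$ with conditional probability at least $1/2$. By \eqref{RK},
\[
\PP\bigl(\min_i\ell_i(u)\le u'\bigr)\le2\,\PP\Bigl(\max_i\overline G_i\ge\sqrt{2u}-\sqrt{2u'+2\overline R}\Bigr).
\]
By (G3), the right side is at most $e^{-z}/3$ when
\begin{equation}\label{choice}
\sqrt{2u}=\bar g+\sqrt{2u'}+C\sqrt{\overline Rz}.
\end{equation}
Take $u'=0$ and apply Lemma~\ref{clock} with $z+2$ in place of $z$. This proves (i).

For (ii), take $\sqrt{2u}=\bar g-C\sqrt{\overline Rz}$, which is positive if the constant in (ii) is large enough. By \eqref{LZ} and (G3), some $\ell_i(u)$ vanishes with probability at least $1-e^{-z}/2$. Then no marked visit to $D_i$ has begun by time $S(u)$, and Lemma~\ref{clock} again concludes.

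For (iii), each stay of the chain at $i$ corresponds to the end of a marked visit. Call the stay successful if $X$ then hits $F_i$ before the next visit begins. Given the past, this has probability at least $\beta$. So the local time $\ell_i'$ accumulated at $i$, up to the end of the first successful stay, is dominated by an exponential variable of rate $\beta w_i$. If $\ell_i'\le u'<\ell_i(u)$, then $F_i$ is hit before $S(u)$.

List the weights increasingly as $w_{(1)}\le w_{(2)}\le\cdots$. By \eqref{exact} and (G2),
\[
\overline R\ge\frac1{w_{(k)}},\qquad \bar g^2\ge\frac{c\log k}{w_{(k)}} .
\]
Take $u'=C_\beta(\bar g^2+\overline Rz)$, so that $\beta w_{(k)}u'\ge2\log k+z+2$. Then $\sum_i\PP(\ell_i'>u')\le e^{-z}/3$. Now choose $u$ by \eqref{choice} and apply Lemma~\ref{clock}.
\end{proof}

\section{Resistance estimates}

\begin{lemma}[Systems and obstacles]\label{basic}
Let $\cD$ be a system in $M$, let $i\ne j$, and let $\theta\le1/4$.
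\begin{enumerate}
\item[(i)] $R_M(D_i,D_j)\ge cr_i^{2-d}$.
\item[(ii)] $R_M(\theta D_i,\theta D_j)=R_M(D_i,D_j)+\cp_i(\theta)^{-1}+\cp_j(\theta)^{-1}$.
\item[(iii)] $R_M(D_i,D_j)\le R_{M_\xi}(D_i,D_j)\le\frac{1+\theta^d}{1-\theta^d}R_M(D_i,D_j)$.
\item[(iv)] Every $f\in H^1(M_\xi)$ extends to $M$ with $\cE_M(f)\le C\cE_{M_\xi}(f)$. Hence $R_{M_\xi}\le CR_M$ for all pairs of balls in $M_\xi$, and $\lambda_1(M_\xi)\ge c\lambda_1(M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), test with a bump function of radius $r_i/2$ centred at the point of $\partial D_i$ farthest from $x_j$.

For (ii), \eqref{green} shows that $e_i^\theta/\cp_i(\theta)$ represents the functional $\nu_{\theta D_i}-\nu_i$. The functions $e_i^\theta,e_j^\theta$ have disjoint supports, and $\nu_i-\nu_j$ annihilates both. So $\nu_{\theta D_i}-\nu_{\theta D_j}$ is a sum of three orthogonal functionals, with the stated squared norms.

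The first inequality in (iii) follows by restriction. For the second, replace $f$ inside each $D_k$, $k\in\xi$, by the harmonic extension of its trace on $\partial D_k$. Rescale $D_k$ to the unit ball and expand the trace in normalized spherical harmonics. In degree $q\ge1$, the harmonic extension has Dirichlet integral $q$. The minimizer on the shell $\{\theta<r<1\}$, with free inner boundary, has radial part proportional to $r^q+\frac q{q+d-2}\theta^{2q+d-2}r^{2-d-q}$. Its Dirichlet integral is
\[
q\,\frac{1-\theta^{2q+d-2}}{1+\frac q{q+d-2}\theta^{2q+d-2}}\ \ge\ q\,\frac{1-\theta^d}{1+\theta^d}.
\]

For (iv), subtract the mean on the shell $2\theta D_k\setminus\theta D_k$, and use the Poincar\'e inequality and Sobolev extension there. The constant is scale invariant.
\end{proof}

\begin{lemma}[Neighbouring balls]\label{local}
Let $D,D'\subset M$ be balls with radii in $[c_0\eps,\eps/c_0]$ and centres $x,x'$. Suppose $h(x)\ge\eps$ and $|x-x'|\le\eps/40$. Then, with $C=C(d,c_0)$,
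\[
(\nu_Df-\nu_{D'}f)^2\le C\eps^{2-d}\int_{M\cap B(x,C\eps)}|\nabla f|^2 .
\]
\end{lemma}

\begin{proof}
The Poincar\'e and trace inequalities give such a bound for any two balls of radius comparable to $\eps$ inside a convex subset of $M\cap B(x,C\eps)$. We may therefore shrink $D,D'$ concentrically until they lie in $B(x,0.03\eps)$. If this ball is contained in $M$, we are done.

Otherwise it contains a point $p\in\partial M$, and $h(p)\ge0.97\eps$. Translate $D$ and $D'$ by $tn(p)$, $0\le t\le\eps/10$. They stay in $B(p,h(p)/5)$, where all inward normals have positive inner product with $n(p)$. So they stay in $M$. They finish inside the inner tangent ball of radius $\eps/10$ at $p$. Apply the convex bound to the two swept regions and to this ball.
\end{proof}

\begin{lemma}[Connected regions]\label{graph}
Let $U\subset M$ be connected and covered by $q$ balls of radius $\eps$, and let $h\ge\eps$ on $U$. Let $\cD$ be a family of disjoint balls in $M$, centred in $U$, with radii in $[c_0\eps,\eps/c_0]$. Then, with $C=C(d,c_0)$,
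\[
R_M(\cD)\le C\min\Bigl\{q\eps^{2-d},\ \eps^{1-d}\sqrt{\lambda_1(M)^{-1}+\eps^2}\Bigr\}.
\]
For each $t>0$, the family $\cD$ is covered by at most $1+Cq\eps^{2-d}/t^2$ sets of $\sqrt{R_M}$-diameter at most $t$.
\end{lemma}

\begin{proof}
Let $r=\eps/1000$, and take a maximal $r$-separated subset of $U$. To each of its points $x$, assign a ball of radius $r$ in $M$ whose centre is within $r$ of $x$: either $B(x,r)$, or an inner tangent ball at the nearest boundary point. Add the balls of $\cD$, and join two balls when their centres are within $10r$. The resulting graph is connected and has at most $Cq$ vertices. Only boundedly many centres lie in any ball of radius $\eps$.

Let $\int_Mf=0$ and $\cE_M(f)\le1$, and put $v_D=\nu_Df$. Lemma~\ref{local} at scale $\eps/2$, and the trace and Poincar\'e inequalities, give
\[
\sum_{D\sim D'}(v_D-v_{D'})^2\le C\eps^{2-d},\qquad
\sum_Dv_D^2\le C\eps^{-d}\bigl(\lambda_1(M)^{-1}+\eps^2\bigr).
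\]
By the first bound, $R_M$ is at most $C\eps^{2-d}$ times the graph distance. For every $k>0$, a connected graph with $Cq$ vertices is covered by at most $1+C'q/k$ sets of graph diameter at most $k$, as one sees from a maximal separated set. This gives the covering bound and the first bound on $R_M(\cD)$.

For the second, use $(v-v')^2\le2\bigl|v|v|-v'|v'|\bigr|$ and telescope the right side along a simple path. The result is at most $2\sum_{D\sim D'}|v_D-v_{D'}|(|v_D|+|v_{D'}|)$. Now apply Cauchy--Schwarz.
\end{proof}

\section{Main upper bounds}

\subsection{Recovery in an arbitrary domain}

\begin{theorem}[Adaptive recovery]\label{upper}
Let $M$ be a domain and $\cD$ a feature system. For every starting point and every $T\ge C\,\Theta_\delta(M,\cD)$, the estimator $\widehat H_T$ equals the homotopy type of $M$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Let $F_i=\partial M\cap B(p_i,a_i)$. If every $F_i$ is hit during $(0,T)$, then \eqref{net} gives $\dist(p,Z_T)\le5a(p)=h(p)/40$ on $\partial M$. So $Z_T$ is a sample, and $\widehat H_T$ is correct.

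From any point of $\partial D_i$, free Brownian motion has probability at least $c$ of reaching $B(p_i-\frac12a_in(p_i),\frac14a_i)$ while staying in $B(p_i,a_i)\setminus\frac12\overline{D_i}$. That ball is outside $M$. On this event $X$ therefore hits $F_i$ before any visit begins, so Theorem~\ref{cover}(iii) applies with $\beta=c$.

Use $\Omega=M$ and the marking of rate $\alpha_0$. By \eqref{exact}, Lemma~\ref{basic}(i) and (G1), we have $\overline R\le CR_M(\cD)$ and $\bar g\le Cg_M(\cD)$. Since $r_i\le C|M|^{1/d}$, Lemma~\ref{basic}(i) also gives $|M|R_M(\cD)\ge c|M|^{2/d}$. It remains to prove $b\le C|M|^{2/d}$.

We have $\PP(x+W_t\in M)\le|M|(2\pi t)^{-d/2}$. So, from any point, $X$ hits $\partial M$ by time $C|M|^{2/d}$ with probability at least $1/2$. Restart at the hitting point $p$, and choose $i$ by \eqref{net}. At time $t=a_i^2$, with probability at least $c$,
\[
\sup_{s\le t}|W_s|\le2a_i\qquad\text{and}\qquad\langle W_t,n(p_i)\rangle\ge a_i .
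\]
By Lemma~\ref{push}, $X$ then stays within $9a_i$ of $p_i$, where reflection has a nonnegative component along $n(p_i)$. By \eqref{roll},
\[
\langle X_t-p_i,n(p_i)\rangle-\frac{|X_t-p_i|^2}{2h(p_i)}\ge a_i\Bigl(1-\frac9{400}-\frac{81}{400}\Bigr)\ge\frac{a_i}2 .
\]
So $X_t$ lies at depth at least $a_i/2$ in the inner tangent ball at $p_i$, which has radius $200a_i$ and contains $D_i$. With probability at least $c$, the path then hits $\frac12\overline{D_i}$ within a further time $a_i^2$ without leaving that ball. Since $a_i\le C|M|^{1/d}$, iteration gives $b\le C|M|^{2/d}$.
\end{proof}

\begin{corollary}[Stability under hidden obstacles]\label{stable}
Let $\cD$ be a feature system of $M$. If $T\ge C\,\Theta_\delta(M,\cD)$, then $\widehat H_T$ has error probability at most $\delta$ on every member of $\cP_{\theta_0}(M,\cD)$, from every starting point.
\end{corollary}

\begin{proof}
The $i$th core has radius $\theta_0a_i/4$ and is at distance at least $a_i/4$ from $\partial M$. On it, $h\le201a_i$. It follows that $h'=\theta_0h/1000$ is a gauge of every $M_\xi$: its tangent balls along $\partial M$ miss all cores, and those along the $i$th core stay in $D_i$ and have radius at most that of the core.

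Let $\cD'$ be a feature system for $(M_\xi,h')$. By \eqref{net}, each $D'\in\cD'$ has its base point within $3a_i$ of some $p_i$; assign $D'$ to such an $i$. Its radius is comparable to $a_i$, and its centre is within $4a_i\le h(x_i)/40$ of $x_i$. By disjointness, at most $C$ balls are assigned to each $i$. By Lemma~\ref{local}, $R_M(D',D_i)\le Cr_i^{2-d}$.

Lemma~\ref{basic}(i) and (iv) now give $R_{M_\xi}(\cD')\le CR_M(\cD)$. They also give $R_{M_\xi}(D',D'')\le CR_M(D_i,D_j)$ for balls assigned to $i\ne j$. Split $\cD'$ into $C$ subfamilies on which the assignment is injective. By (G1), (G5) and (G2), $g_{M_\xi}(\cD')\le Cg_M(\cD)$. Apply Theorem~\ref{upper} to $M_\xi$.
\end{proof}

\subsection{Explicit rates}

\begin{corollary}[Finitely many obstacles]\label{upF}
For small $\eta,\eps$ and all $m\ge1$, every $M\in\mathcal F(\eta,\eps,m)$ has a feature system with
\[
\Theta_\delta(M,\cD)\le C\Bigl(\eta^{1-d}\log\frac1\delta+\kappa_d(\eps)^{-1}\log\frac m\delta\Bigr).
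\]
Here and in the proof, constants may depend on $Q_1,Q_2,\Sigma,K,\rho$.
\end{corollary}

\begin{proof}
For a small constant $c_1$, the function
\[
h(x)=c_1\min\bigl\{1,\ \eta+\dist(x,\Sigma),\ \eps+\min_j|x-y_j|\bigr\}
\]
is a gauge of $M$. Indeed, the first two terms give a gauge of $M^\eta$. A point $p\in\partial M^\eta$ is at distance at least $|p-y_j|/2$ from $O_j$. On $\partial O_j$ we have $h\le\eps$. Let $\cD$ be a feature system for $h$.

\emph{The neck.} Consider the balls based within $10\eta$ of $\Sigma$. Apply Lemma~\ref{graph} at scale $c_1\eta$, with $U=M\cap\{\dist(\cdot,\Sigma)\le11\eta\}$ and $q\le C/\eta$. With (G4), it shows that $R$ and $g^2$ are at most $C\eta^{1-d}$ for this family. The family includes a ball in each chamber. All other balls lie in the chambers.

\emph{Resistances in a chamber $Q$.} We claim that if $D,D'\in\cD$ lie in $Q$ and $r$ is the smaller radius, then
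\begin{equation}\label{chamber}
R_M(D,D')\le C\int_{r/2}^{\diam(D\cup D')}t^{1-d}\,dt .
\end{equation}
The corresponding bound holds in $\R^d$: compare each sphere with the concentric sphere of radius $\diam(D\cup D')$ by radial integration, and compare the two large spheres by the Poincar\'e inequality.

Given $f\in H^1(M)$, restrict it to $Q\setminus\bigcup_jB(y_j,K\eps)$. Extend it across these balls as in Lemma~\ref{basic}(iv), and then, after subtracting a constant, from $Q$ to $\R^d$. The energy grows by a bounded factor. This proves \eqref{chamber} for balls missing every $B(y_j,K\eps)$. A ball of $\cD$ meeting $B(y_j,K\eps)$ has radius comparable to $\eps$. By Lemma~\ref{graph} for the connected set $M\cap B(y_j,2K\eps)$, it is within resistance $C\eps^{2-d}$ of a ball of comparable radius in the shell $B(y_j,2K\eps)\setminus B(y_j,K\eps)$. This proves the claim.

\emph{Chamber balls at whose base point one of the first two terms defines $h$.} Such a ball has radius $r\ge c\eta$ and lies within $Cr$ of an end of $\Sigma$. There are boundedly many at each dyadic scale, so at most $C\log(1/\eta)$ in all. By \eqref{chamber} and (G4), in each chamber they have $g^2\le C\kappa_d(\eta)^{-1}\log\log(1/\eta)\le C\eta^{1-d}$.

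\emph{The remaining balls.} Each has radius $r\ge c\eps$ and lies within $Cr$ of some $y_j$. Fix $j$ and the chamber, and list the corresponding balls $D^1,D^2,\dots$ by increasing radii $r^1\le r^2\le\cdots$. By \eqref{chamber}, for $k<k'$,
\[
R_M(D^k,D^{k'})\le C\sum_{k\le e<k'}\omega_e,\qquad \omega_e=\int_{r^e/2}^{r^{e+1}}t^{1-d}\,dt .
\]
There are boundedly many balls at each dyadic scale, so $\sum_e\omega_e\le C\kappa_d(\eps)^{-1}$. The list therefore splits into at most $1+C\kappa_d(\eps)^{-1}/t^2$ blocks of diameter at most $t$. By \eqref{chamber}, the union of the lists in one chamber has $R\le C\kappa_d(\eps)^{-1}$. By (G4), it has $g^2\le C\kappa_d(\eps)^{-1}\log2m$.

Finally, \eqref{chamber} and the neck bound give $R_M(\cD)\le C(\eta^{1-d}+\kappa_d(\eps)^{-1})$. Combine the five families by (G5).
\end{proof}

\begin{corollary}[Reach, volume and gap]\label{upU}
Let $s\ge\eps^2$, $\Lambda=V\eps^{1-d}$ and $l=\min\{\sqrt s,\Lambda\}$. Every $M\in\mathcal U(\eps,V,s)$ has a feature system with $\Theta_\delta(M,\cD)\le C\Lambda l\log(\Lambda/(l\delta))$.
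\end{corollary}

\begin{proof}
Use the gauge $\eps$. The inner tangent balls show that $|M\cap B(x,\eps/2)|\ge c\eps^d$ for $x\in M$. So Lemma~\ref{graph} applies with $U=M$ and $q\le CV\eps^{-d}$. It gives $R_M(\cD)\le A:=Cl\eps^{1-d}$, and covering numbers at most $k(1+A/t^2)$ with $k=C\Lambda/l$. Apply (G4).
\end{proof}

\section{Lower bounds and optimality}

\subsection{Untouched obstacles}

The following lemma uses the two-point and hypercube methods of Le Cam and Assouad \cite{Ts}. As in \cite[Section~7]{G}, the point is that two path laws agree until the path meets a place where the domains differ.

\begin{lemma}\label{testing}
Let $\cD$ be a system in $M$, and let $\theta\le1/4$.
\begin{enumerate}
\item[(i)] $T^*_\delta(\{M_\xi:|\xi|\le1\})\ge c\bigl(b(M,\cD)+|M|R_M(\cD)\log\frac1\delta\bigr)$.
\item[(ii)] Suppose that in every $M_\xi$, starting from $\nu_1$, some core is untouched at time $T$ with probability at least $3/4$. Then $T^*_\delta(\cP_\theta(M,\cD))\ge T$.
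\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\tau_i$ be the hitting time of $\frac12\overline{D_i}$. The path laws in $M$ and $M_{\{i\}}$ agree on $\{\tau_i>T\}$, and the homologies differ. So every estimator has worst-case error at least $\frac12\sup_x\PP_x(\tau_i>T)$.

If $\sup_x\PP_x(\min_i\tau_i>T)\le2/3$, then $b\le3T$ by the Markov property. Hence the error exceeds $1/3$ when $T<b/3$.

Next choose $i,j$ and $f$ with $\nu_if=0$, $\nu_jf=1$ and $\cE_M(f)=1/R_M(\cD)$. For $k=i,j$, multiply $f-\nu_kf$ inside $D_k$ by a cutoff which vanishes on $\frac12D_k$ and equals $1$ on $\partial D_k$. Since $\int_{D_k}(f-\nu_kf)^2\le Cr_k^2\int_{D_k}|\nabla f|^2$, this increases the energy by a bounded factor. Now $f=0$ on $\frac12D_i$ and $f=1$ on $\frac12D_j$. One of $f$ and $1-f$ has squared $L^2$ norm at least $|M|/4$. So for one of the two balls, say the $i$th, the principal killed eigenvalue satisfies $\lambda\le C/(|M|R_M(\cD))$.

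The killed semigroup is symmetric, so its $L^\infty$ norm is at least its $L^2$ norm. Thus $\sup_x\PP_x(\tau_i>T)\ge e^{-\lambda T}$. The error therefore exceeds $\delta$ when $T<\lambda^{-1}\log\frac1{2\delta}$. Finally, $\log\frac1{2\delta}\ge\frac12\log\frac1\delta$.

(ii) Let $A_i$ be the event that $i$ is the smallest index of an untouched core. Pair the sets $\xi$ which differ only at $i$. The two path laws in a pair agree on $A_i$, and the homologies differ. So their error probabilities on $A_i$ add up to at least the common probability of $A_i$. Sum over $i$ and average over $\xi$. The average error is at least $3/8>\delta$.
\end{proof}

\subsection{The minimax time at every domain}

\begin{theorem}[Local minimax time]\label{main}
For every domain $M$ and every system $\cD$,
\[
T^*_\delta\bigl(\cP_{\theta_0}(M,\cD)\bigr)\ge c\,\Theta_\delta(M,\cD).
\]
If $\cD$ is a feature system, then, with constants depending only on $d$,
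\[
T^*_\delta\bigl(\cP_{\theta_0}(M,\cD)\bigr)\asymp|M|\Bigl(g_M(\cD)^2+R_M(\cD)\log\frac1\delta\Bigr),
\]
and this time is attained by $\widehat H_T$, which depends on none of $M,\cD,\delta$.
\end{theorem}

\begin{proof}
The upper bound is Corollary~\ref{stable}. For the lower bound, take any $\Omega=M_\xi$ and the marking of Lemma~\ref{markings}(iii). A ball to which no marked visit has begun has an untouched core. By \eqref{exact}, Lemma~\ref{basic} and (G1), we have $\bar g\ge g_M(\cD)$ and $\overline R\le CR_M(\cD)$. Also $|\Omega|\ge|M|/2$. With $z=2$, the time in Theorem~\ref{cover}(ii) is therefore at least
\[
\tfrac14|\Omega|\bar g^2-CH\ \ge\ \tfrac18|M|g_M(\cD)^2-C\bigl(b+|M|R_M(\cD)\bigr).
\]
By Lemma~\ref{testing}(ii), $T^*_\delta$ is at least the right side. By Lemma~\ref{testing}(i), both the subtracted term and $|M|R_M(\cD)\log(1/\delta)$ are at most $CT^*_\delta$.
\end{proof}

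\subsection{Full reconstruction with finitely many obstacles}

\begin{theorem}[Feature-adaptive rate]\label{features}
For all sufficiently small $\eta,\eps$ and all $1\le m\le\eps^{-d}$,
\[
T^*_\delta\bigl(\mathcal F(\eta,\eps,m)\bigr)\asymp\lambda_1(M^\eta)^{-1}\log\frac1\delta+\kappa_d(\eps)^{-1}\log\frac m\delta ,
\]
with constants depending only on $Q_1,Q_2,\Sigma,K,\rho$. The rate is attained by $\widehat H_T$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{upper} and Corollary~\ref{upF}. For the lower bounds we use systems in $M^\eta$ of radius $\eps/\theta_0$, placed in fixed interior parts of the chambers. Their cores are admissible obstacles.

First take one ball in each chamber. A function which is constant on each chamber and linear along the neck shows that their resistance is at least $c\eta^{1-d}$. Lemma~\ref{testing}(i) gives the first term.

Next take $m'=\max\{2,\min\{m,\lfloor\eps^{-1/2}\rfloor\}\}$ balls in $Q_1$, with centres at least $c\sqrt\eps$ apart. The radial condenser potential between radii $\eps/\theta_0$ and $c\sqrt\eps/2$ shows that all pairwise resistances are at least $c\kappa_d(\eps)^{-1}$. If $m\ge2$, then $\log m'\asymp\log m$, and (G2) and Theorem~\ref{main} give the second term. If $m=1$, use Lemma~\ref{testing}(i).
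\end{proof}

If $M^\eta$ is replaced by any single fixed domain, the same proofs with the neck omitted give $T^*_\delta\asymp\kappa_d(\eps)^{-1}\log(m/\delta)$.

\subsection{Combs and the uniform rate}

\begin{theorem}[Uniform rate]\label{uniform}
Let $\eps\le cV^{1/d}$ and $s\ge V^{2/d}$. Put $\Lambda=V\eps^{1-d}$ and $l=\min\{\sqrt s,\Lambda\}$. Then, with constants depending only on $d$,
\[
T^*_\delta\bigl(\mathcal U(\eps,V,s)\bigr)\asymp\Lambda\,l\,\log\frac{\Lambda}{l\delta}.
\]
The rate is attained by $\widehat H_T$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{upper} and Corollary~\ref{upU}.

For the lower bound, fix a smooth convex body $Q\subset\{x_d\le0\}$ containing $[-1,1]^{d-1}\times[-1,0]$. Choose small constants $c_1$, then $c_2$, then the constant $c$ of the statement. Put
\[
a=c_1V^{1/d},\qquad l'=c_1l,\qquad \eps'=2\eps/\theta_0,\qquad k=2+\lfloor c_2\Lambda/l\rfloor .
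\]
Since $l\ge V^{1/d}$, we have $l'\ge a$ and $\Lambda/l\le(V^{1/d}/\eps)^{d-1}$. So $k$ vertical teeth, with axes at least $10\eps'$ apart, fit on the square $[-a,a]^{d-1}\times\{0\}$ of $aQ$. Each tooth is a cylinder of radius $\eps'$ and height $l'$, capped by a hemisphere, with its base rounded by circular arcs of radius $\eps'$. The resulting comb $M$ has gauge $\eps'$. Its volume satisfies
\[
a^d\le|M|\le C(a^d+k\eps^{d-1}l')\le Cc_1V\le V .
\]

Let $f$ have mean zero on $aQ$, so that $\int_{aQ}f^2\le Ca^2\cE_M(f)$. A vertical line through a tooth meets $M$ in a segment which extends to depth at least $a$ in the body. Integrating along these lines gives
\[
\int_{M\setminus aQ}f^2\le C\frac{l'}a\int_{aQ}f^2+Cl'^2\cE_M(f)\le Cl'^2\cE_M(f).
\]
Hence $\lambda_1(M)^{-1}\le Cc_1^2l^2$.

Place a ball $D_j$ of radius $\eps'/2$ on the axis of each tooth, at height $l'/2$. The cores $\theta_0\overline{D_j}$ have radius $\eps$, and every $M_\xi$ has gauge $\eps$. By Lemma~\ref{basic}(iv), $\lambda_1(M_\xi)^{-1}\le Cc_1^2l^2\le s$. Thus $\cP_{\theta_0}(M,\cD)\subset\mathcal U(\eps,V,s)$.

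The function equal to $x_d$ on one tooth and to $0$ elsewhere shows that $R_M(D_i,D_j)\ge cl\eps^{1-d}$ for $i\ne j$. By (G2) and Theorem~\ref{main},
\[
T^*_\delta\ge cVl\eps^{1-d}\Bigl(\log k+\log\frac1\delta\Bigr)\ge c\Lambda l\log\frac\Lambda{l\delta}.\qedhere
\]
\end{proof}

\subsection{The exact constant}

Write $\theta\cD=\{\theta D_1,\dots,\theta D_m\}$.

\begin{theorem}[Sharp threshold for hidden obstacles]\label{sharp}
For every $\gamma>0$ there are $\theta_\gamma,C_\gamma>0$, depending only on $d$ and $\gamma$, with the following property. For every domain $M$, every system $\cD$ and every $\theta\le\theta_\gamma$, writing $g=g_M(\theta\cD)$,
\[
\Bigl|T^*_\delta\bigl(\cP_\theta(M,\cD)\bigr)-\tfrac12|M|g^2\Bigr|
\le\gamma|M|g^2+C_\gamma\bigl(b(M,\cD)+|M|R_M(\theta\cD)\bigr)\log\frac1\delta .
\]
In particular, fix $d\ge3$, $M$ and $\delta$. Let $\cD$ consist of $m$ balls of a common radius $r$, and put $\eps=\theta r$. As $m\to\infty$ and $\theta\to0$, uniformly in the positions of the balls,
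\[
T^*_\delta\bigl(\cP_\theta(M,\cD)\bigr)\sim\frac{|M|}{\gamma_d}\,\eps^{2-d}\log m,\qquad \gamma_d=\tfrac12(d-2)|\mathbb S^{d-1}| .
\]
\end{theorem}

\begin{proof}
For the markings of Lemma~\ref{markings}(ii) and (iii), $w_i=(1\mp\chi(\theta))\cp_i(\theta)$. By \eqref{exact} and Lemma~\ref{basic}(ii) and (iii),
\[
\overline R_{ij}=(1+o(1))\,R_M(\theta D_i,\theta D_j)\qquad(\theta\to0),
\]
uniformly in $M,\cD,\xi,i,j$. So $\bar g=(1+o(1))g$ by (G1). Also $(1-\theta^d)|M|\le|M_\xi|\le|M|$, and $C\Delta_z\le\frac\gamma4|M|\bar g^2+C_\gamma Hz$.

The lower bound now follows from Theorem~\ref{cover}(ii), with $z=2$ and marking (iii), together with Lemma~\ref{testing}(ii). For the upper bound use Theorem~\ref{cover}(i), with $z=\log(1/\delta)$ and marking (ii). By the stated time, each core has been touched during a completed visit. Almost surely, such a visit enters the open ball $\theta D_i$ if and only if $i\notin\xi$. So the path determines $\xi$.

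In the special case, Lemma~\ref{basic}(ii) shows that $G(\theta D_i)$ has the same increments in law as $G(D_i)+Y_i$. Here the $Y_i$ are independent centred Gaussian variables, independent of $G$, with variance $\cp_i(\theta)^{-1}=(1-\theta^{d-2})\eps^{2-d}/\gamma_d$. Extension to $\R^d$, as in \eqref{chamber}, gives $R_M(\cD)\le C_Mr^{2-d}$. Hence $g_M(\cD)^2\le C_Mr^{2-d}\log m=o(\eps^{2-d}\log m)$, and
\[
g^2\sim\bigl(\EE\max_iY_i\bigr)^2\sim\frac2{\gamma_d}\,\eps^{2-d}\log m .
\]
In a fixed domain, a small ball of radius $r/2$ is avoided up to time $T$ with probability at most $C_Me^{-c_Mr^{d-2}T}$, from any starting point \cite[Lemma~4.2 and Theorem~5.3]{G}. So $b\le C_Mr^{2-d}$. Since also $R_M(\theta\cD)\le C_M\eps^{2-d}$, the last error term is negligible. Let $\gamma\to0$.
\end{proof}

The parameter $\theta$ may tend to zero arbitrarily slowly. The theorem therefore includes families with $\log m\sim\log N_\eps(M)$, whereas \cite[Corollary~7.7]{G} requires $m\asymp N_\eps(M)^\alpha$ with $\alpha<1$.

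\appendix
\section{Reading boundary contacts from the path}

We prove Proposition~\ref{contacts}. For a continuous path $\omega$, let $E_k(\omega)$ be the set of $t\in[1/k,T-1/k]$ such that some open ball of radius $1/k$ has $\omega(t)$ on its boundary and misses $\omega([t-1/k,t+1/k])$. The set $\{(\omega,t):t\in E_k(\omega)\}$ is closed.

\begin{lemma}\label{cone}
For free Brownian motion, $\bigcup_kE_k(W)$ almost surely has Hausdorff dimension at most $1/3$.
\end{lemma}

\begin{proof}
For a unit vector $v$ and $0<\vartheta<1/3$, let $\Gamma_v=\{y:\langle y,v\rangle>-\vartheta|y|\}$. Brownian motion started at $v$ stays in this cone up to time $t$ with probability at most $Ct^{-p/2}$, where $p>0$ and $p(p+d-2)$ is the first Dirichlet eigenvalue of $\Gamma_v\cap\mathbb S^{d-1}$ \cite{DB}. A half-space has $p=1$, so we can fix $\vartheta$ with $p\ge3/4$.

If $t\in E_k(W)$, then $W_s-W_t\in\overline{\Gamma_v}$ for $|s-t|\le u$, for some rational $u\in(0,1/k)$ and some $v$ in a fixed countable dense set. Fix $u$ and $v$. Almost surely, $W$ oscillates by at most $\tau^{4/9}$ on every dyadic interval $[t_1,t_2]$ of sufficiently small length $\tau$. If such an interval contains a time $t$ as above, then both paths
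\[
2\tau^{4/9}v+W_{t_2+s}-W_{t_2},\qquad 2\tau^{4/9}v+W_{t_1-s}-W_{t_1}\qquad(0\le s\le u/2)
\]
stay in $\Gamma_v$. They are independent, so by scaling this has probability at most $C_u(\tau^{8/9})^{3/4}=C_u\tau^{2/3}$. The expected number of dyadic intervals of length $\tau$ with this property is $O(\tau^{-1/3})$, which gives the dimension bound.
\end{proof}

\begin{lemma}\label{halfspace}
Let $X_0=p\in\partial M$. Almost surely $L_s>0$ for all $s>0$, and the set of limit points of $s^{-1/2}(X_s-p)$ as $s\downarrow0$ is $\{y:\langle y,n(p)\rangle\ge0\}$.
\end{lemma}

\begin{proof}
Wiener measure has full support. By scaling and Blumenthal's law, almost surely every $y\in\R^d$ has a sequence $s\downarrow0$ along which $s^{-1/2}W_{su}\to uy$ uniformly in $u\in[0,1]$.

If $\langle y,n(p)\rangle<0$, then along this sequence $p+W_s$ eventually lies in the outer tangent ball, so $L_s>0$. If $\langle y,n(p)\rangle\ge0$, then Lemma~\ref{push} gives $L_s=o(\sqrt s)$ along the sequence, so $y$ is a limit point. The outer tangent ball excludes all other limit points.
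\end{proof}

\begin{proof}[Proof of Proposition~\ref{contacts}]
Call a compact interval $J\subset(0,T)$ with rational ends \emph{heavy} if, for some $k$, the set $E_k(X)\cap J$ has positive $\frac25$-dimensional Hausdorff content. This is a Borel condition on the path, since content is upper semicontinuous on compact sets. Let $\mathcal Z=\{t\in(0,T):X_t\in\partial M\}$. We claim that, almost surely, $t\in\mathcal Z$ if and only if every such interval with $t$ in its interior is heavy.

If $t\notin\mathcal Z$, then $X-W$ is constant near $t$. By Lemma~\ref{cone}, small intervals around $t$ are not heavy.

For rational $q>0$, let $\sigma_q$ be the first contact time at or after $q$. By the strong Markov property, Lemma~\ref{halfspace} applies at all the times $\sigma_q$. Let $t\in\mathcal Z$ be interior to $J$, and take a rational $q<t$ in $J$. Then $\sigma_q\in[q,t]$, so the measure $dL$ charges $\mathcal Z\cap J$. By Lemma~\ref{push}, the increment of $L$ on a short interval is at most twice the oscillation of $W$. So $L$ is $\frac25$-H\"older. By the mass distribution principle, $\mathcal Z\cap J$ has positive $\frac25$-dimensional content. The outer tangent balls show that it is contained in $E_k(X)$ for large $k$. Thus $J$ is heavy, proving the claim.

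The times $\sigma_q<T$ are therefore given by Borel functions of the path which do not involve $M$. By Lemma~\ref{halfspace}, so are the normals $n(X_{\sigma_q})$. These times are dense in $\mathcal Z$, so $Z_T$ is the closure of $\{(X_{\sigma_q},n(X_{\sigma_q})):\sigma_q<T\}$.
\end{proof}

\end{document}
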